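# Dimension-Free Spectral Bounds for Incremental Hessian Estimation With Application to Optimal Hessian Tracking

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The incremental Hessian estimator corrects a running estimate along random directions, using only function values. Maritan, Schenato and Dey bounded the number of directions it needs by applying Markov's inequality to the Frobenius error. We prove that the same estimator contracts in spectral norm, and that the initial error, the motion of the query point and the finite-difference error all enter with dimension-free constants. The failure probability is exponentially small in the dimension $d$, and the bound covers adaptive trajectories and orthonormal directions. For Hessians of norm at most $L_1$, accuracy $\epsilon$ takes $d^2\log(L_1/\epsilon)+O(d^2)$ directions unless $\epsilon/L_1$ is exponentially small, and the leading constant is exact. Tracking an $L_2$-Lipschitz Hessian along a path of length $\ell$ takes $O(d^2L_2\ell/\epsilon)$ further directions. This improves the earlier bound by up to a factor $\sqrt d/\delta$ at failure probability $\delta$. A lower bound for all zeroth-order algorithms shows that the tracking cost is optimal, with or without noise. As an application, we prove convergence of federated cubic regularization with only $d$ directions per round.

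**INDEX TERMS** Concentration of measure, estimation, federated learning, finite difference methods, optimization.

## I. INTRODUCTION

A second-order method for a black-box objective must reconstruct curvature from function values. Rebuilding a $d\times d$ Hessian at every iterate takes order $d^2$ evaluations each time, even when the iterate has barely moved. An incremental estimator avoids this by keeping its previous estimate and correcting it along a few random directions.

To be useful inside an optimizer, a guarantee for such an estimator needs three properties. *(i)* It should control the spectral norm, which is what Newton-type methods use. *(ii)* It should hold along a whole trajectory that depends on earlier estimates. *(iii)* It should cover the orthonormal directions used in implementations. We give a guarantee with all three properties and show that its order cannot be improved.

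### A. PRELIMINARIES AND RELATED WORK

*Incremental Hessian estimation:* The update is due to Leventhal and Lewis [2], who showed that the expected squared Frobenius error contracts by $1-2/(d(d+2))$ per direction. Stich, Müller and Gärtner [3] derived an exact recursion for this error and the squared trace. FedZeN [4] computes the estimator in a distributed way.

The closest result is Theorem 1 of Maritan, Schenato and Dey [1], which includes finite differences and a moving query point. From a zero initial estimate it prescribes $O(d^2\log(\sqrt d/(\epsilon\delta)))$ independent directions, and it charges $\sqrt d L_2$ of error per unit of motion. Orthonormal directions and budgets of $O(d)$ directions per round are supported in [1] by experiments only.

*Concentration of random projections:* The update is a randomized Kaczmarz method on symmetric matrices. Concentration bounds for such methods [5] and for random matrix products [6] apply to it. They control the Euclidean norm of the error vector, which here is again the Frobenius norm.

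*Other zeroth-order estimators:* For entry-wise differences with step $\mu$, the spectral error bound in [7, Lemma 3.3] is $2dL_2\mu/3$. Estimators that average random samples [8], [9], [10] target a smoothed Hessian, and their sampling error decays at the Monte Carlo rate. A spectral-norm estimate at a single point from noisy values is constructed in [11].

*Reuse of past estimates:* Lazy Hessian updates [12] lead to $O(d^{3/2}\epsilon_g^{-3/2})$ function evaluations for finding a point with gradient norm at most $\epsilon_g$ [7]. Accelerated methods reduce the dimension dependence further [13]. Query budgets that adapt to a slowly varying target are studied in [14].

### B. CONTRIBUTION AND ORGANIZATION

1) We strengthen both cases of [1, Theorem 1] without changing the estimator, and under a weaker smoothness assumption (Theorem 1). The table compares what the two theorems require for spectral accuracy $\epsilon$. It assumes exact evaluations, short steps, $\delta\ge e^{-d}$ and at most $e^d$ iterations.

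| | [1, Theorem 1] | This work |
|---|---|---|
| Directions from a zero estimate | $O\big(d^2\log\frac{\sqrt dL_1}{\epsilon\delta}\big)$ | $d(d+O(1))\log\frac{L_1}{\epsilon}+O(d^2)$ |
| Directions along a path of length $\ell$ | $O\big(d^{5/2}L_2\ell/(\epsilon\delta)\big)$ | $O(d^2L_2\ell/\epsilon)$ |
| Order of the admissible $\mu^2$ | $\epsilon\delta/(dL_3)$ | $\max\{\epsilon/L_3,\ \epsilon^2/L_2^2\}$ |
| Iterations covered | one | all simultaneously |
| Directions covered | independent | independent or orthonormal |

2) We prove that the leading constant in the first row is exact (Proposition 1). We also prove that no zeroth-order algorithm has a smaller order of tracking cost, at any noise level (Theorem 2).

3) We prove convergence of the algorithm FedZCR of [1] with any fixed budget of $r\ge d$ directions per round (Theorem 3).

Section II contains the bounds for the estimator and Section III the application. We have not optimized the absolute constants.

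## II. INCREMENTAL HESSIAN ESTIMATION IN SPECTRAL NORM

*Notation:* Throughout, $d\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal U(\mathbb S)$ for the uniform distribution on the unit sphere. For a random scalar or vector $Y$, we set $\|Y\|_j=(\mathbb E\|Y\|^j)^{1/j}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The proofs for this section are in Appendix A.

### A. BOUNDS FOR THE HESSIAN ESTIMATOR

Given a point $x$, a unit vector $u$ and a step $\mu>0$, the estimator replaces the symmetric matrix $\hat H$ by

$$\hat H+\left(\frac{f(x+\mu u)-2f(x)+f(x-\mu u)}{\mu^2}-u^T\hat Hu\right)uu^T. \tag{1}$$

*Assumption 1 (Smoothness):* The function $f$ is twice differentiable and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|$ for all $x,y$, with $L_2>0$. We let $L_3>0$ be a Lipschitz constant of $D^3f$, and set $L_3=\infty$ if there is none.

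*Assumption 2 (Sampling):* Directions are drawn in blocks. A block of size $m\le d$ consists of the first $m$ columns of a fresh Haar-distributed orthogonal matrix. Each evaluation of $f$ carries independent $\mathcal N(0,\sigma^2)$ noise. If $\sigma>0$, all three values in (1) are queried anew for each direction.

The setting of [1, Theorem 1] is $m=1$ and $\sigma=0$. The algorithm in [1] uses blocks of size $d$, possibly followed by a shorter block. The quality of the measurements enters our bounds through

$$\beta=\min\{2L_2\mu,\ L_3\mu^2\}+\sqrt d\,\sigma/\mu^2 .$$

The estimator remembers about $d^2$ measurements, so adding up their errors would lose a factor $d^2$. We avoid this by moving the systematic part of the error into the target.

*Lemma 1 (Zeroth-order error):* There are symmetric matrices $A(x)$ such that

$$\|A(x)-\nabla^2f(x)\|\le\tfrac32\beta,\qquad \|A(x)-A(y)\|\le3L_2\|x-y\|,$$

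and the measured difference quotient in (1) equals $u^TA(x)u+\zeta(u,\xi)$. Here $\xi\sim\mathcal N(0,1/d)$ is independent of $u\sim\mathcal U(\mathbb S)$. The function $\zeta$ depends on $x$ and satisfies

$$\mathbb E[\zeta(u,\xi)uu^T]=0,\qquad \zeta(0,0)=0,\qquad \|\nabla\zeta(z,\xi)\|\le4\beta\ \text{ for }\|z\|\le1. \tag{2}$$

Fix $x$ and the error $E=\hat H-A(x)$, and let $E^+$ be the error after one block of size $m$. Define

$$\lambda=\frac{2m}{d(d+2)},\qquad \psi(E)=\left(\frac{\|E\|_F^2}{d}+\beta^2\right)^{1/2}.$$

We first show that the mean-square rate of [2] persists, almost unchanged, up to moments of order proportional to $d$.

*Lemma 2 (High moments of the Frobenius error):* There are an absolute constant $C_0\ge2$ and an even integer $p=p(d)\ge\max\{2,cd\}$ such that, with $\rho=\exp\big(-\frac1{d(d+C_0)}\big)$,

$$\|\psi(E^+)\|_p^2\le\rho^{2m}\psi(E)^2+(1-\rho^{2m})C\beta^2 .$$

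These values of $p$ and $\rho$ are fixed from now on.

The spectral norm is harder to control, because an exact update can increase it. We replace it by a potential built from the $L^p$ norm of the quadratic form of $E$ on the sphere. The comparison of such norms with the supremum is classical (see Barvinok [15]). The main step of our analysis is that, when $p$ is a small multiple of $d$, this potential also contracts.

*Lemma 3 (Contraction of a spectral potential):* There is a nonnegative function $V$ on symmetric matrices, depending only on $d$ and $\beta$, such that

$$\|E\|\le CV(E),\qquad V(0)\le C\beta,\qquad V(E+D)\le V(E)+C\|D\|,$$

$$\|V(E^+)\|_p^2\le\rho^{2m}\big[(1-\lambda)V(E)^2+\lambda\psi(E)^2\big].$$

We now let the query point move. Iteration $k\ge1$ starts from $\hat H_{k-1}$, applies (1) at $x_k$ along $r(k)\ge0$ directions, and produces $\hat H_k$. The point $x_k$, the number $r(k)$ and the block sizes may depend arbitrarily on everything observed before iteration $k$. Set $x_0=x_1$, choose $T_0\ge\|\hat H_0-\nabla^2f(x_1)\|$, and define

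$$T_k=\rho^{r(k)}\big(T_{k-1}+L_2\|x_k-x_{k-1}\|\big). \tag{3}$$

This scalar can be computed online.

***Theorem 1 (Sufficient number of directions in spectral norm):*** Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$,

$$\|\hat H_k-\nabla^2f(x_k)\|\le C\left(\frac{k^4}{\delta}\right)^{1/p}(T_k+\beta)\qquad\text{for all }k\ge1. \tag{4}$$

The same statement holds with $\|\cdot\|_F/\sqrt d$ replacing the spectral norm in (4) and in the choice of $T_0$. In particular:

- *(Memory-less case)* Let $\hat H_0=0$, $\|\nabla^2f(x_1)\|\le L_1$ and $\epsilon\le L_1$. If $\beta\le c\epsilon\delta^{1/p}$ and
$$r(1)\ge d(d+C_0)\log\frac{CL_1}{\epsilon}+Cd\log\frac1\delta,$$
then $\|\hat H_1-\nabla^2f(x_1)\|\le\epsilon$ with probability at least $1-\delta$.

- *(Warm-start case)* Let $K\le e^d$, $T_0\ge\epsilon$, $\epsilon_0=c\epsilon$ and $\beta\le\epsilon_0$. Choose $r(k)$ as the least nonnegative integer for which $T_k\le\epsilon_0$. With probability at least $1-e^{-3d}$, we have $\|\hat H_k-\nabla^2f(x_k)\|\le\epsilon$ for all $k\le K$. Moreover, with $\ell=\sum_{k\le K}\|x_k-x_{k-1}\|$,
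$$\sum_{k=1}^Kr(k)\le d(d+C_0)\left(\log\frac{CT_0}{\epsilon}+\frac{CL_2\ell}{\epsilon}\right). \tag{5}$$

*Remark 1 (Frobenius accuracy):* If accuracy $\epsilon$ is wanted in Frobenius norm, as in the statement of [1], one replaces $\epsilon$ by $\epsilon/\sqrt d$. The improved dependence on $\delta$ remains. For $\sigma=0$ and $\delta\ge e^{-d}$, the admissible $\mu^2$ is still larger than in [1] by a factor of order $\sqrt d/\delta$.

### B. OPTIMALITY OF THE BOUNDS

The rate $\rho$ is sharp for every choice of block sizes.

*Proposition 1 (Necessary number of directions):* Let $d\ge C$, $\sigma=0$ and $\hat H_0=0$. There is a quadratic $f$ with $\|\nabla^2f\|=L_1$ for which the following holds. After $r\le cd^3$ directions, in blocks of any fixed sizes, with probability at least $3/4$,

$$\|\hat H-\nabla^2f\|\ge d^{-1/2}\|\hat H-\nabla^2f\|_F\ge\tfrac12L_1e^{-r/d^2}.$$

Thus, for $e^{-cd}\le\epsilon/L_1\le1$ and $e^{-d}\le\delta\le1/2$, the worst-case number of directions in the memory-less case is $d^2\log(L_1/\epsilon)+O(d^2)$.

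*Remark 2 (Two constants in [1]):* Lemma 1 of [1] states the faster rate $(1-3/(d(d+2)))^{1/2}$, which Proposition 1 rules out for large $d$. Its proof drops cross terms that can be negative for an indefinite error matrix.

Lemma 2 of [1] bounds the error of one finite-difference update by $L_3\mu^2/(12d)$. For $f(x)=L_3\|x\|^4/24$ near the origin, every difference quotient at $0$ equals $L_3\mu^2/12$, so the factor $1/d$ cannot be present. In this example $\hat H$ tends to $(L_3\mu^2/12)I$ while $\nabla^2f(0)=0$. The term $L_3\mu^2$ in (4) therefore has the right order. We use neither lemma, and our table quotes [1] as printed.

Next we compare the estimator with arbitrary algorithms. Let $\mathcal F$ be the class of functions that satisfy Assumption 1 and $\|\nabla^2f\|\le L_1$, and define

$$\mathcal Q=d^2\left(1+\frac{L_2\ell}{\epsilon}\right)\left(1+\frac{dL_2^4\sigma^2}{\epsilon^6}\right).$$

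***Theorem 2 (Query complexity of Hessian tracking):*** Let $K\le e^d$, $\epsilon\le cL_1$ and $\log_2(L_1/\epsilon)\le e^d$. Consider the task of estimating all of $\nabla^2f(x_1),\dots,\nabla^2f(x_K)$ to spectral accuracy $\epsilon$, along a path of length $\ell$.

- *(Upper bound)* For every $f\in\mathcal F$ and every adaptive path, the update (1) with averaged repeated evaluations succeeds with probability at least $1-e^{-d}$. It uses at most $C\mathcal Q+Cd^2\log(L_1/\epsilon)$ evaluations.

- *(Lower bound)* Let the points be equally spaced on a line, with spacing at most $\epsilon/L_2$. Any randomized algorithm that succeeds with probability at least $3/4$ for every $f\in\mathcal F$ needs a budget of at least $c\mathcal Q$ evaluations. This holds even if it knows the path in advance and queries $f$ adaptively anywhere.

*Remark 3 (Entry-wise estimation):* For $\sigma=0$, the order $\mathcal Q$ is also reached by recomputing all entries whenever the point has moved by about $\epsilon/L_2$, in the manner of [7], [12]. The incremental estimator matches this cost while spreading its queries along the path. With noise, the size of $\mu$ matters. The entry-wise bound of [7] requires $\mu=O(\epsilon/(dL_2))$, which multiplies the noise term of $\mathcal Q$ by $d^4$.

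## III. APPLICATION TO FEDERATED LEARNING

### A. PROBLEM FORMULATION

Let $f$ be the average of the clients' losses. Assume that $\sigma=0$ and $f(x_1)-\inf f\le\Delta$. In FedZCR [1], all nodes draw the same random directions. The clients send their first and second difference quotients, and the server averages them. The server then updates $\hat H_k$ by (1) and forms the central-difference gradient $g_k$ along the first $d$ directions, which are one block. Finally it sets $x_{k+1}=x_k+s_k$, where

$$s_k\in\arg\min_s\ g_k^Ts+\tfrac12s^T\hat H_ks+\tfrac M6\|s\|^3 .$$

### B. CONVERGENCE WITH A FIXED BUDGET PER ROUND

The analysis in [1] restores a prescribed Hessian accuracy in every round. Since (4) holds for any schedule, we can fix the budget instead and let $M$ absorb the tracking error, as is done for lazy Hessians in [12].

***Theorem 3:*** Let Assumptions 1 and 2 hold and fix $\epsilon_g>0$. Run FedZCR with $r(k)=r\ge d$ and

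$$M=C\Big(1+\frac{d^2}{r}\Big)L_2,\qquad \mu^2\le\frac{c\,\epsilon_g}{\sqrt dL_2},\qquad K=\big\lceil C\big(1+\sqrt M\Delta\epsilon_g^{-3/2}\big)\big\rceil .$$

Suppose that $K\le e^d$ and $\|\hat H_0-\nabla^2f(x_1)\|\le\sqrt{L_2\epsilon_g}$. With probability at least $1-e^{-3d}$, some $x\in\{x_2,\dots,x_{K+1}\}$ satisfies

$$\|\nabla f(x)\|\le\epsilon_g,\qquad \lambda_{\min}(\nabla^2f(x))\ge-\sqrt{M\epsilon_g}.$$

*Proof:* Put $e_k=\|\hat H_k-\nabla^2f(x_k)\|$, $S=\sum_{k\le K}\|s_k\|^3$, $T_0=\sqrt{L_2\epsilon_g}$ and $w=(1-\rho^r)^{-1}\le C(1+d^2/r)$. By (4), with the stated probability $e_k\le C(T_k+\beta)$ for all $k\le K$, where

$$T_k=\rho^{rk}T_0+L_2\sum_{1\le i<k}\rho^{r(k-i)}\|s_i\|.$$

Young's convolution inequality gives

$$\sum_{k\le K}e_k^3\le C\big(wT_0^3+w^3L_2^3S+K\beta^3\big). \tag{6}$$

By Taylor's formula, $\|g_k-\nabla f(x_k)\|\le\gamma:=\sqrt dL_2\mu^2/6$. A global minimizer of the cubic model satisfies [16]

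$$g_k+\hat H_ks_k+\tfrac M2\|s_k\|s_k=0,\qquad \hat H_k+\tfrac M2\|s_k\|I\succeq0. \tag{7}$$

Hence $g_k^Ts_k+\frac12s_k^T\hat H_ks_k\le-\frac M4\|s_k\|^3$, and

$$\begin{aligned}f(x_{k+1})-f(x_k)&\le-\Big(\frac M4-\frac{L_2}6\Big)\|s_k\|^3+\frac{e_k}2\|s_k\|^2+\gamma\|s_k\|\\&\le-\frac M8\|s_k\|^3+\frac{Ce_k^3}{M^2}+\frac{C\gamma^{3/2}}{\sqrt M}.\end{aligned}$$

Sum over $k$ and insert (6). Since $M$ is at least a large multiple of $wL_2$, the term containing $S$ in (6) is absorbed. Let $\chi_k=\|s_k\|+e_k/M+\sqrt{\gamma/M}$. Using (6) again,

$$\frac1K\sum_{k\le K}\chi_k^3\le C\left(\frac{\Delta}{MK}+\frac{wT_0^3}{M^3K}+\frac{\beta^3}{M^3}+\frac{\gamma^{3/2}}{M^{3/2}}\right)\le\Big(\frac{\epsilon_g}M\Big)^{3/2}.$$

The last step uses $\beta\le2L_2\mu$ and the choices of $\mu$ and $K$. So $\chi_k\le\sqrt{\epsilon_g/M}$ for some $k$. By (7) and Assumption 1,

$$\|\nabla f(x_{k+1})\|\le\tfrac{M+L_2}2\|s_k\|^2+e_k\|s_k\|+\gamma\le M\chi_k^2,$$

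$$\lambda_{\min}(\nabla^2f(x_{k+1}))\ge-\big(\tfrac M2+L_2\big)\|s_k\|-e_k\ge-M\chi_k .\qquad\blacksquare$$

The memory-less case of Theorem 1 supplies the initial estimate. With $r=d$, each client makes $2d+1$ evaluations and sends $2d$ scalars per round, for $O(1+\sqrt{dL_2}\,\Delta\epsilon_g^{-3/2})$ rounds. The total number of evaluations has the same order as in [7], and we claim no improvement over [7] or [13] in this total. The new conclusion is that the incremental estimator provably works with a linear budget in every round.

## IV. CONCLUSION

We have shown that the incremental Hessian estimator contracts in spectral norm with dimension-free constants, for independent or orthonormal directions and along adaptive trajectories. The number of directions it needs has an exact leading constant. Apart from a logarithmic start-up term, its tracking cost is optimal among all zeroth-order algorithms. The same bound gives convergence of FedZCR with one orthonormal basis per round.

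## APPENDIX A: PROOFS OF SECTION II

### 1) PRELIMINARY TOOLS

For $u\sim\mathcal U(\mathbb S)$ and symmetric $S$, the fourth moments of the sphere give

$$\mathbb E[(u^TSu)uu^T]=\frac{2S+\mathrm{Tr}(S)I}{d(d+2)}. \tag{8}$$

The update (1) is unchanged by $u\mapsto-u$, so we may draw blocks from $SO(d)$. For $d\ge3$, Haar measure on $SO(d)$ with the Hilbert–Schmidt metric satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(F^2)\le(C/d)\,\mathbb E\|\nabla F\|^2$ [17, Ch. 5]. By tensorization, so does its product with $\mathcal N(0,I/d)$.

Write $w_i=(u_i,\xi_i)$ for the directions and noises of a block. By the moment inequality of Aida and Stroock [18], every locally Lipschitz $F(w_1,\dots,w_m)$ satisfies

$$\|F-\mathbb EF\|_j\le C\sqrt{j/d}\,\|\nabla F\|_j,\qquad j\ge2. \tag{9}$$

The intrinsic gradient may be bounded by the Euclidean one. We use two consequences:

$$\|F\|_j\le|\mathbb EF|+CL\sqrt{j/d}\qquad\text{if $F$ is $L$-Lipschitz}, \tag{10}$$

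$$\|F-\mathbb EF\|_j\le C\sqrt{jm/d}\,\|\nabla F_1(w_1)\|_j\qquad\text{if }F=\textstyle\sum_{i\le m}F_1(w_i). \tag{11}$$

The second follows from the triangle inequality in $L^{j/2}$, applied to $\|\nabla F\|^2$.

*Lemma 4 (Binomial remainder):* Suppose that $a,b,y_j\ge0$ and $\frac{ep}{j}y_j\le\min\{bj,\ \frac a{\sqrt j}+\frac14\}$ for $2\le j\le p$. Then $\sum_{j=2}^p\binom pjy_j^j\le Cb^2e^{4a^2}$.

*Proof:* Use $\binom pj\le(ep/j)^j$. Apply the first bound to two factors and the second to the others. The $j$-th term is then at most

$$16b^2j^24^{-j}(1+4a/\sqrt j)^j\le16b^2j^24^{-j}e^{4a\sqrt j}\le16b^2j^2(e/4)^je^{4a^2},$$

which is summable in $j$. ■

### 2) PROOF OF LEMMA 1

The argument is a version of Stein's identity on the ball. Let $g$ be $C^2$ on the unit ball, with $g(0)=0$, $\nabla g(0)=0$ and $\|\nabla^2g\|\le\gamma$. Let $\Pi g$ be the symmetric matrix whose quadratic form is the $L^2(\mathcal U(\mathbb S))$ projection of $g$ onto quadratic forms. We claim that

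$$\|\Pi g\|\le\tfrac32\gamma. \tag{12}$$

Let $S$ be symmetric and traceless, and let $z$ be uniform in the ball. The divergence theorem, applied to $g(z)Sz$ and then to $(1-\|z\|^2)S\nabla g(z)$, gives

$$\mathbb E[g(u)u^TSu]=\frac1d\mathbb E[z^TS\nabla g(z)]=\frac1{2d}\mathbb E\big[(1-\|z\|^2)\mathrm{Tr}(S\nabla^2g(z))\big]=\frac{\mathrm{Tr}(SB)}{d(d+2)}.$$

Since $\mathbb E[1-\|z\|^2]=2/(d+2)$, the matrix $B$ is a weighted average of Hessians of $g$. Thus $\|B\|\le\gamma$.

By (8), the left side also equals $2\mathrm{Tr}(S\,\Pi g)/(d(d+2))$. The traceless part of $\Pi g$ is therefore half that of $B$, and has norm at most $\gamma$. Moreover $|\mathrm{Tr}(\Pi g)|/d=|\mathbb Eg(u)|\le\gamma/2$. This proves (12).

Now let $g_x(z)=(f(x+\mu z)-2f(x)+f(x-\mu z))/\mu^2$ and $A(x)=\Pi g_x$. Then

$$\nabla^2g_x(z)=\nabla^2f(x+\mu z)+\nabla^2f(x-\mu z).$$

On the unit ball, the Hessian of $g_x(z)-z^T\nabla^2f(x)z$ has norm at most $\beta_0=\min\{2L_2\mu,L_3\mu^2\}$. That of $g_x-g_y$ has norm at most $2L_2\|x-y\|$. Applying (12) to these two functions gives $\|A(x)-\nabla^2f(x)\|\le\frac32\beta_0$ and the Lipschitz bound on $A$.

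The noise in the difference quotient has variance $6\sigma^2/\mu^4$, so we can take

$$\zeta(z,\xi)=g_x(z)-z^TA(x)z+\sqrt{6d}\,\sigma\mu^{-2}\xi .$$

Its $z$-gradient vanishes at $z=0$, and its $z$-Hessian has norm at most $4\beta_0$. This gives the gradient bound in (2). The identity $\mathbb E[\zeta uu^T]=0$ follows from the definition of $\Pi$. ■

### 3) PROOF OF LEMMA 2

*Choice of constants.* In this proof and the next, we first choose a small absolute $\kappa_0\le1/4$ and then a large absolute $d_0$. For $d\ge d_0$, let $p$ be the largest even integer not exceeding $\kappa_0d$. We may assume that $p\ge45$ and $\kappa:=p/d\ge\kappa_0/2$. For $d<d_0$, let $p=2$.

In these two proofs, $C$ does not depend on $\kappa_0$ or $d_0$, while $C'$ may. Only the properties (2) of $\zeta$ are used, so $(E,\zeta,\beta)$ can be rescaled jointly.

*One block.* Write $\psi=\psi(E)$, $\psi_+=\psi(E^+)$ and

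$$q(u)=u^TEu,\qquad \tau=\frac{\mathrm{Tr}E}d,\qquad \Lambda=\|E\|+\beta,\qquad s=\lambda\psi^2+\frac{m\tau^2}d .$$

Note that $|\tau|\le\psi$, $\Lambda\le\sqrt{2d}\,\psi$ and $m/d^2\le\lambda\le2/(d+2)$. Put $q_i=q(u_i)$ and $\zeta_i=\zeta(w_i)$. The directions of a block are orthonormal, so

$$E^+=E-\sum_{i\le m}(q_i-\zeta_i)u_iu_i^T,\qquad \psi_+^2=\psi^2+\frac1d\sum_{i\le m}(\zeta_i^2-q_i^2). \tag{13}$$

By (8),

$$\mathbb E\psi_+^2=(1-\lambda)\psi^2+\lambda\beta^2-\frac{m\tau^2}{d+2}+\frac md\mathbb E\zeta^2. \tag{14}$$

If $d<d_0$, we use $\mathbb E\zeta^2\le C\beta^2$, which follows from (2). Then $\mathbb E\psi_+^2\le(1-\lambda)\psi^2+C'\lambda\beta^2$. This proves the lemma for such $d$ and any fixed $C_0\ge2$.

Let $d\ge d_0$. Taking the trace in (2) gives $\mathbb E\zeta=0$. Apply (10) to $\zeta$ and to $\|Eu\|$, and then (9) to $q$. This yields

$$\|\zeta\|_j\le C\beta\sqrt{j/d},\qquad \|Eu\|_j\le C\sqrt j\,\psi,\qquad \|q-\tau\|_j\le Cj\psi/\sqrt d. \tag{15}$$

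*Fluctuations.* Normalize $\psi=1$ and let $Y=\psi_+^2-\mathbb E\psi_+^2$. The gradient of $(\zeta^2-q^2)/d$ has norm at most $C(|q|+|\zeta|)(\|Eu\|+\beta)/d$. By (11), (15) and Cauchy–Schwarz,

$$\|Y\|_j\le C\sqrt{\frac{jm}d}\,\frac{\sqrt j}{d}\Big(|\tau|+\frac j{\sqrt d}\Big)\le\frac{Cj^2\sqrt s}{d}.$$

For a second bound, let $G=\big(\frac1d\sum_i(q_i^2+\zeta_i^2)\big)^{1/2}$. Since $\Lambda\le\sqrt{2d}$, the function $G$ is $C$-Lipschitz and $\|\nabla Y\|\le CG$. Also $\mathbb EG^2\le Cs$. Hence (9) and (10) give $\|Y\|_j\le C(\sqrt{js/d}+j/d)$. Combining the two bounds,

$$\frac{ep}j\,2\|Y\|_j\le\min\Big\{Cj\sqrt s,\ C\kappa\sqrt{ds/j}+C\kappa\Big\}. \tag{16}$$

We choose $\kappa_0$ so that $C\kappa\le1/4$.

*Moments.* By (14) and (15),

$$\mathbb E\psi_+^2\le\omega:=1-\lambda-\frac{m\tau^2}{3d}+C\lambda\beta^2,$$

and $\omega\in[1/2,2]$ when $d_0$ is large. Thus $0\le\psi_+^2\le\omega+Y$. Expand $(\omega+Y)^p$, whose linear term has mean zero, and apply Lemma 4 with (16). Since $ds\le2+m\tau^2$,

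$$\mathbb E\psi_+^{2p}\le\omega^p\big(1+Cs\,e^{C\kappa^2m\tau^2}\big)\le\omega^p\exp\big(Cs+C\kappa^2m\tau^2\big).$$

It follows that $\|\psi_+\|_p^2\le\|\psi_+^2\|_p\le\omega e^y$, where $y=Cs/p+C\kappa m\tau^2/d$. For small $\kappa_0$ and large $d_0$ we have $y\le1$, and

$$\omega e^y\le\omega+4y\le\omega+\frac{C\lambda}p+\frac{m\tau^2}{12d}.$$

Undoing the normalization gives

$$\|\psi_+\|_p^2\le\Big(1-\lambda+\frac{C\lambda}p\Big)\psi^2-\frac{m\tau^2}{4d}+C\lambda\beta^2. \tag{17}$$

Recall that $p\ge\kappa_0d/2$. For large $d_0$ and $C_0$ we therefore have $(1-C/p)\lambda\ge2m/(d(d+C_0))$, so the coefficient of $\psi^2$ is at most $\rho^{2m}$. With $C_0$ fixed, $\lambda\le C'(1-\rho^{2m})$. The lemma follows. ■

### 4) PROOF OF LEMMA 3

Assume first that $d\ge d_0$. For $v\sim\mathcal U(\mathbb S)$ independent of the block, define

$$X_E(v)=v^TEv-\frac{\mathrm{Tr}E}d,\qquad N(E)=\big(\mathbb E_vX_E(v)^p+\psi(E)^p\big)^{1/p}.$$

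Then $N(0)=\beta$, and $N$ is 3-Lipschitz in spectral norm.

*Step 1: $N$ controls the spectral norm.* Let $z$ be a unit eigenvector of $E-\tau I$ whose eigenvalue $\alpha$ has the largest modulus, and let $t=z^Tv$. Since $E-\tau I$ is traceless,

$$\mathbb E[X_E(v)\mid t]=\alpha\,\frac{dt^2-1}{d-1}.$$

Furthermore,

$$\mathbb Et^{2p}=\prod_{i=0}^{p-1}\frac{2i+1}{d+2i}\ge\frac{p!}{(3d)^p}\ge\Big(\frac p{3ed}\Big)^p.$$

Jensen's inequality and $p\ge45$ give $\|X_E\|_p\ge|\alpha|\big(\frac p{3ed}-\frac1d\big)\ge\kappa|\alpha|/10$. Hence

$$\Lambda\le|\alpha|+|\tau|+\beta\le12N(E)/\kappa. \tag{18}$$

*Step 2: the change along a fixed $v$.* Normalize $N(E)=1$, so that $|\tau|\le\psi\le1$ and $\kappa\Lambda\le12$. Put $h=q-\tau-\zeta$ and $t_i=u_i^Tv$, and define

$$W_0=\sum_{i\le m}(t_i^2-1/d),\qquad W_1=\sum_{i\le m}h(w_i)(t_i^2-1/d).$$

By (13), $X_{E^+}(v)=X_E(v)-\tau W_0-W_1$. By (2) and (8), its mean over the block is $(1-\lambda)X_E(v)$. Since $\mathbb EW_0=0$,

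$$X_{E^+}(v)=(1-\lambda)X_E(v)+Y_v,\qquad Y_v=-\tau W_0-(W_1-\mathbb EW_1).$$

The function $\|\nabla W_0\|=2(\sum_it_i^2)^{1/2}$ is 2-Lipschitz and has mean at most $2\sqrt{m/d}$. By (9) and (10),

$$\|W_0\|_j\le C(\sqrt{mj}+j)/d. \tag{19}$$

We bound $W_1$ in two ways. From (15) and (10) we have

$$\|\nabla h\|_{2j}\le C\sqrt j\,\psi,\qquad \|h\|_{2j}\le Cj\psi/\sqrt d,\qquad \|t_1\|_{4j}\le C\sqrt{j/d}.$$

By Cauchy–Schwarz, the gradient of one summand of $W_1$ has $L^j$ norm at most $Cj^{3/2}\psi/d$. So (11) gives

$$\|W_1-\mathbb EW_1\|_j\le Cj^2\sqrt{m/d}\;\psi/d. \tag{20}$$

For the second bound, let $J_t=(\sum_it_i^4)^{1/4}$ and $J_h=(\sum_ih(w_i)^4)^{1/4}$. Then

$$\|\nabla W_1\|\le C\Lambda\big(J_t^2+\sqrt m/d\big)+2J_hJ_t .$$

The function $h$ is centered and $C\Lambda$-Lipschitz. Hence $J_h$ is $C\Lambda$-Lipschitz, and its mean is at most $m^{1/4}\|h\|_4\le C\Lambda m^{1/4}/\sqrt d$. By (10),

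$$\|J_h\|_{2j}\le C\Lambda(m^{1/4}+\sqrt j)/\sqrt d .$$

The same bound without $\Lambda$ holds for $J_t$. Now (9) gives

$$\|W_1-\mathbb EW_1\|_j\le C\Lambda\sqrt{j/d}\,(\sqrt m+j)/d. \tag{21}$$

Let $y_j=\sup_v\|Y_v\|_j$. Equations (19) and (20) imply $\frac{ep}jy_j\le Cj\sqrt{ds}$. For $j\le p$, equations (19) and (21) imply

$$\frac{ep}jy_j\le C\kappa|\tau|\Big(\sqrt{\frac mj}+1\Big)+C\kappa\Lambda\Big(\sqrt{\frac m{dj}}+\sqrt{\frac jd}\Big)\le\frac{C(1+\sqrt{ds})}{\sqrt j}+C\sqrt\kappa .$$

The constant here does not depend on $\kappa$, because $\kappa\Lambda\le12$. We choose $\kappa_0$ so that $C\sqrt\kappa\le1/4$. Lemma 4 then gives

$$\sum_{j=2}^p\binom pjy_j^j\le C\,ds\,e^{Cds}. \tag{22}$$

*Step 3: averaging over $v$.* Expand $((1-\lambda)X_E(v)+Y_v)^p$ and take the expectation over the block, which removes the linear term. Then average over $v$, using $\mathbb E_v|X_E|^{p-j}\le1$ and (22):

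$$\mathbb E\,\mathbb E_vX_{E^+}^p\le(1-\lambda)^p\,\mathbb E_vX_E^p+C\,ds\,e^{Cds}.$$

Since $p\lambda\le2\kappa\le1/2$ and $\beta\le\psi\le1$, inequality (17) gives

$$\mathbb E\psi_+^p\le(1+Cp\lambda)\psi^p\le(1-\lambda)^p\psi^p+C\,ds .$$

Add the last two inequalities. Using $(1-\lambda)^p\ge1/2$ and $1+xe^x\le e^{2x}$ for $x\ge0$, we get $\mathbb EN(E^+)^p\le(1-\lambda)^pe^{Cds}$. Therefore $\|N(E^+)\|_p^2\le(1-\lambda)^2e^{Cs/\kappa}$.

As $s\le2$, the exponential is at most $1+C_1s$, with $C_1$ depending only on $\kappa_0$. Undoing the normalization,

$$\|N(E^+)\|_p^2\le(1-\lambda)^2N(E)^2+C_1\Big(\lambda\psi^2+\frac{m\tau^2}d\Big). \tag{23}$$

*Step 4: cancelling the trace.* Let $V_0^2=N^2+4C_1\psi^2$. Add $4C_1$ times (17) to (23). The terms in $\tau^2$ cancel, and the triangle inequality in $L^{p/2}$ gives

$$\|V_0(E^+)\|_p^2\le(1-\lambda)^2V_0(E)^2+C'\lambda\psi^2. \tag{24}$$

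For $d<d_0$ take $V_0=\psi$. Then (24) follows from (14), and $\|E\|\le\sqrt{d_0}\,V_0(E)$.

In both cases let $V=V_0/\sqrt{2C'}$. Since $1/2\le1-\lambda\le\rho^{2m}$,

$$\|V(E^+)\|_p^2\le(1-\lambda)^2V(E)^2+\tfrac\lambda2\psi^2\le\rho^{2m}\big[(1-\lambda)V(E)^2+\lambda\psi^2\big].$$

The other properties of $V$ follow from (18), the Lipschitz bounds on $N$ and $\psi$, and $N(0)=\psi(0)=\beta$. ■

### 5) PROOF OF THEOREM 1

Let $E_k=\hat H_k-A(x_k)$ and $B_k=C_2(T_k+\beta)$. By Lemmas 1–3, the absolute constant $C_2$ can be chosen with the following properties:

- Both $\psi(E_0)$ and $V(E_0)$ are at most $B_0$.
- Replacing the target $A(x_{k-1})$ by $A(x_k)$ increases $\psi$ and $V$ by at most $C_2L_2\|x_k-x_{k-1}\|$.
- The constant $C$ in Lemma 2 is at most $C_2^2$.

Consider a block of fixed size $m$ acting on an independent random error $E$. Suppose that $\|\psi(E)\|_p\le zC_2(T+\beta)$ for numbers $z\ge1$ and $T\ge0$. Lemma 2 and the triangle inequality in $L^{p/2}$ give

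$$\|\psi(E^+)\|_p^2\le z^2C_2^2\big[\rho^{2m}(T+\beta)^2+(1-\rho^{2m})\beta^2\big]\le z^2C_2^2(\rho^mT+\beta)^2 .$$

If in addition $\|V(E)\|_p\le zC_2(T+\beta)$, then Lemma 3 gives $\|V(E^+)\|_p\le zC_2(\rho^mT+\beta)$ in the same way.

Set $P_k=\psi(E_k)/B_k$ and $Z_k=V(E_k)/B_k$. Condition on the history $\mathcal H_{k-1}$ before iteration $k$. This fixes $x_k$, $r(k)$, the block sizes and $B_k$. Apply the two implications above to the successive blocks of iteration $k$, starting from $T=T_{k-1}+L_2\|x_k-x_{k-1}\|$. We obtain

$$\mathbb E[P_k^p\mid\mathcal H_{k-1}]\le\max\{1,P_{k-1}\}^p,\qquad \mathbb E[Z_k^p\mid\mathcal H_{k-1}]\le\max\{1,P_{k-1},Z_{k-1}\}^p .$$

Bound each maximum by a sum. Induction then gives $\mathbb EP_k^p\le k+1$ and $\mathbb EZ_k^p\le(k+1)^2$. Hence

$$\mathbb P\big(\exists k\ge1:\ Z_k^p>8k^4/\delta\big)\le\sum_{k\ge1}\frac{\delta}{2k^2}<\delta .$$

Since $\|\hat H_k-\nabla^2f(x_k)\|\le CV(E_k)+\frac32\beta$, this proves (4). The Frobenius version follows by using $P_k$ alone. For that we only need $T_0\ge\|\hat H_0-\nabla^2f(x_1)\|_F/\sqrt d$.

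*(Memory-less case)* Take $k=1$ and $T_0=L_1$. The bound (4) becomes $C\delta^{-1/p}(\rho^{r(1)}L_1+\beta)$. Under the stated conditions it is at most $\epsilon$, because $d(d+C_0)/p\le Cd$.

*(Warm-start case)* For $k\le e^d$ and $\delta=e^{-3d}$, the prefactor in (4) is bounded by an absolute constant. This gives the accuracy claim. Minimality of $r(k)$ and induction give $T_k\ge\rho\epsilon_0$ for all $k$. Taking logarithms in (3) and summing,

$$\frac{\sum_{k\le K}r(k)}{d(d+C_0)}=\log\frac{T_0}{T_K}+\sum_{k\le K}\log\Big(1+\frac{L_2\|x_k-x_{k-1}\|}{T_{k-1}}\Big)\le\log\frac{T_0}{\rho\epsilon_0}+\frac{L_2\ell}{\rho\epsilon_0}.$$

This is (5). ■

### 6) PROOF OF PROPOSITION 1

Choose a traceless Hessian with eigenvalues $\pm L_1$, and one zero eigenvalue if $d$ is odd. Finite differences are exact, so (2) holds with $\zeta=0$ and $\beta=0$. Thus $\psi^2=\|E\|_F^2/d$.

As in [3], we follow the Frobenius norm and the trace together. Let $D=\psi^2-\tau^2=\|E-\tau I\|_F^2/d$. Since $\lambda+m/(d+2)=m/d$, identity (14) reads

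$$\mathbb E\psi_+^2=(1-\lambda)D+(1-m/d)\tau^2 .$$

The new normalized trace is $\tau_+=(1-m/d)\tau-\frac1d\sum_iu_i^T(E-\tau I)u_i$. The sum is centered, so (11) gives

$$\mathbb E\tau_+^2\le(1-m/d)^2\tau^2+CmD/d^3 .$$

Subtracting, for large $d$,

$$\mathbb ED_+\ge(1-\lambda-Cm/d^3)D\ge e^{-2m/d^2-Cm/d^3}D .$$

Let $\psi_r$ be the value of $\psi$ after $r$ directions. Initially $D=\psi_0^2\ge(1-1/d)L_1^2$. Iterate the last inequality, and also iterate Lemma 2, using $p\ge4$. This gives

$$\mathbb E\psi_r^2\ge e^{-2r/d^2-Cr/d^3}\psi_0^2,\qquad (\mathbb E\psi_r^4)^{1/2}\le e^{-2r/d^2+Cr/d^3}\psi_0^2 .$$

By Chebyshev's inequality,

$$\mathbb P\big(\psi_r^2<\tfrac12\mathbb E\psi_r^2\big)\le4\big(e^{Cr/d^3}-1\big).$$

For $r\le cd^3$ the right side is at most $1/4$, and $\mathbb E\psi_r^2\ge\frac12L_1^2e^{-2r/d^2}$. The claim follows. ■

### 7) PROOF OF THEOREM 2

*(Upper bound)* Suppose first that the initial error is at most $2\epsilon$. Take $\mu=c\epsilon/L_2$, and replace each evaluation by the mean of $\lceil1+CdL_2^4\sigma^2/\epsilon^6\rceil$ repetitions. Then $\beta\le\epsilon_0$. The warm-start case of Theorem 1 solves the task with $C\mathcal Q$ evaluations and failure probability at most $e^{-3d}$.

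To reach this initial error, let $i_0=\lceil\log_2(L_1/\epsilon)\rceil$. Starting from $\hat H=0$, run the same procedure at the single point $x_1$ with the accuracies $2^i\epsilon$, for $i=i_0-1,\dots,1$. The noise terms form a geometric series, so these stages cost at most $Cd^2i_0+C\mathcal Q$. The total failure probability is at most $i_0e^{-3d}\le e^{-d}$.

*(Lower bound)* We place independent random Hessians along the path and use a standard Gaussian posterior argument.

Let $R=C_3\epsilon/L_2$, where $C_3\ge1$ is a large absolute constant. The spacing of the path is at most $R$. It therefore contains points $z_1,\dots,z_J$ at mutual distance at least $2R$, with

$$K\ge J\ge1+\lfloor\ell/(3R)\rfloor\ge c(1+L_2\ell/\epsilon).$$

Let $G=(G_1,\dots,G_J)$ be a standard Gaussian vector in the space of $J$-tuples of symmetric matrices with the Frobenius inner product. This space has dimension $D=Jd(d+1)/2$. Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$, and define

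$$f(x)=\frac12\sum_{i\le J}\theta\Big(\frac{\|x-z_i\|^2}{R^2}\Big)(x-z_i)^TS_i(x-z_i),\qquad S_i=\frac{10\epsilon}{\sqrt d}G_i .$$

The summands are nonzero on disjoint balls, and $\nabla^2f(z_i)=S_i$. Differentiating along lines and polarizing gives

$$\|\nabla^2f\|\le C\max_i\|S_i\|,\qquad \|D^3f\|\le C\max_i\|S_i\|/R .$$

A $1/4$-net of the sphere with at most $9^d$ points shows that

$$\mathbb P(\|G_i\|>8\sqrt d)\le2\cdot9^de^{-8d}\le e^{-d}/10 .$$

As $J\le e^d$, we have $\max_i\|S_i\|\le80\epsilon$ with probability at least $0.9$. On this event $f\in\mathcal F$, because $C_3$ is large and $\epsilon\le cL_1$. An algorithm as in the statement therefore succeeds on this random $f$ with probability at least $0.9\cdot0.75>1/2$.

Every value of $f$ is a linear functional $\langle a,G\rangle$ with $\|a\|\le\alpha:=5\epsilon R^2/\sqrt d$. Suppose that the budget satisfies

$$n\le\tfrac D2\max\{1,\ \sigma^2/\alpha^2\}. \tag{25}$$

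Condition on the internal randomness of the algorithm and on the answers it receives. This fixes the functionals $a_1,\dots,a_n$. The posterior law of $G$ is Gaussian with covariance $(I+\sigma^{-2}\sum_ta_ta_t^T)^{-1}$. For $\sigma=0$, the covariance is the projector onto the orthogonal complement of the $a_t$.

By (25), the matrix $\sum_ta_ta_t^T$ has rank at most $D/2$ or trace at most $\sigma^2D/2$. In either case the covariance has $D'\ge D/2$ eigenvalues that are at least $1/2$. The projection of $G$ onto their eigenvectors has density at most $\pi^{-D'/2}$.

Success requires $G$ to lie within squared distance $Jd^2/100\le D'/25$ of the rescaled output. In dimension $D'$, a ball of squared radius $D'/25$ has volume at most $(2\pi e/25)^{D'/2}$. Since $D'\ge2$, the success probability is at most $(2e/25)^{D'/2}<1/4$, a contradiction.

Hence (25) fails. As $\alpha^2=25C_3^4\epsilon^6/(dL_2^4)$, this means that $n\ge c\mathcal Q$. ■

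## REFERENCES

[1] A. Maritan, L. Schenato, and S. Dey, "Novel bounds for incremental Hessian estimation with application to zeroth-order federated learning," *IEEE Open J. Control Syst.*, 2024, doi: 10.1109/OJCSYS.2024.3388374.

[2] D. Leventhal and A. Lewis, "Randomized Hessian estimation and directional search," *Optimization*, vol. 60, no. 3, pp. 329–345, 2011.

[3] S. U. Stich, C. L. Müller, and B. Gärtner, "Variable metric random pursuit," *Math. Program.*, vol. 156, 2016.

[4] A. Maritan, S. Dey, and L. Schenato, "FedZeN: Towards superlinear zeroth-order federated learning via incremental Hessian estimation," 2023, *arXiv:2309.17174*.

[5] T. Anderson, M. Collins, J. Haddock, J. Lok, and E. Rebrova, "Beyond expectation: Concentration inequalities for randomized iterative methods," 2025, *arXiv:2511.20877*.

[6] D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward, "Matrix concentration for products," *Found. Comput. Math.*, vol. 22, 2022.

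[7] N. Doikov and G. N. Grapiglia, "First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians," 2023, *arXiv:2309.02412*.

[8] K. Balasubramanian and S. Ghadimi, "Zeroth-order nonconvex stochastic optimization: Handling constraints, high dimensionality, and saddle points," *Found. Comput. Math.*, vol. 22, no. 1, pp. 35–76, 2022.

[9] Y. Feng and T. Wang, "Stochastic zeroth-order gradient and Hessian estimators: Variance reduction and refined bias bounds," *Inf. Inference*, vol. 12, no. 3, 2023.

[10] J. Qiu, Z. Hong, R. Xu, and Y. Shu, "Revisiting zeroth-order Hessian approximation: A single-step policy optimization lens," 2026, *arXiv:2605.30960*.

[11] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov, "Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions," 2026, *arXiv:2610.05517*.

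[12] N. Doikov, E. M. Chayti, and M. Jaggi, "Second-order optimization with lazy Hessians," in *Proc. 40th Int. Conf. Mach. Learn.*, 2023.

[13] D. Adil, B. Bullins, A. Sidford, and C. Zhang, "Balancing gradient and Hessian queries in non-convex optimization," 2025, *arXiv:2510.20786*.

[14] P. Gokhale, M. Khodak, and S. Silwal, "Dynamic estimation of slowly varying sequences," 2026, *arXiv:2606.23655*.

[15] A. Barvinok, "Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits," *Found. Comput. Math.*, vol. 2, 2002.

[16] Y. Nesterov and B. Polyak, "Cubic regularization of Newton method and its global performance," *Math. Program.*, vol. 108, no. 1, pp. 177–205, 2006.

[17] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, U.K.: Cambridge Univ. Press, 2019.

[18] S. Aida and D. Stroock, "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities," *Math. Res. Lett.*, vol. 1, pp. 75–86, 1994.
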